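# Compressive Periodogram Reconstruction at Twice the Correlation Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how strongly a signal can be compressed when only its periodogram is wanted. The only assumption is that two spectral components are uncorrelated whenever they are at least a fraction $\Delta$ of the band apart. Uniform binning with a circular sparse ruler reaches a compression rate of about $\sqrt\Delta$. We first show that no multi-coset sampler of any period, and almost no dense sampler, does substantially better. We then show that the limit over all linear samplers is nevertheless exactly $\min\{1,2\Delta\}$. This limit is approached by an explicit sampler in which the unknown correlations cancel without being estimated. At any rate $\rho\geq(2+\epsilon)\Delta$, the variance can be kept within a factor $O(1/\epsilon)$ of a bound that applies to every linear sampler of that rate. We finally consider a fixed number $N$ of bins that are correlated at distances below $B$. The minimum number of outputs is then $\max\{\sqrt N,B\}$ up to a subpolynomial factor, whereas multi-coset sampling needs the order of $\sqrt{NB}$.

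## I. Introduction

Second-order statistics can often be recovered from far fewer samples than the signal itself, even without sparsity [2]–[4]. Ariananda, Romero, and Leus [1] used this fact to reconstruct an averaged periodogram in two settings. In their problem P1, an antenna array observes an angular spectrum at several time indices. In their problem P2, several sensors observe a frequency spectrum. Their structural assumption is that spectral components at least $\Delta$ apart are uncorrelated. They choose $N\leq1/\Delta$ uniform bins and activate the cosets of a minimal circular sparse ruler. This gives a compression rate of about $\sqrt\Delta$, which is the best possible for that choice of bins.

This paper asks whether the square root is imposed by the assumption or by the sampler. A simple count suggests the former. With finer bins, the correlation matrix of the spectrum is banded and has at least $\Delta N^2$ real unknowns, while $M$ outputs provide $M^2$ equations. Recovering this matrix thus requires $M/N\geq\sqrt\Delta$. However, the periodogram is only its diagonal. We show that the remaining entries can be made to overlap so heavily that any rate above $2\Delta$ suffices. Note that $2\Delta$ is the rate needed to reconstruct a single band of width $\Delta$ at an unknown location [6]. Here, the whole spectrum may be occupied.

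The closest work on compression limits is [3], which shows for Toeplitz covariance subspaces that random dense samplers meet the dimension count. A square-root law also appears in [5], where a matrix with $B$ nonzeros per row is recovered from a sketch with $O(\sqrt{NB}\log N)$ rows. Unlike [3] and [5], we do not require the whole matrix to be identifiable. Correlated bins are also treated in [1, Sec. VII], by giving different coset patterns to different sensors or time indices and recovering all correlations. Unlike that approach, we use one sampler throughout. To our knowledge, the limit for the periodogram alone has not been considered before.

Our constructions borrow several ideas from other areas. Making unwanted terms overlap is the principle of interference alignment [8]. Giving each user one axis of a grid, and acting by shifts or phases along that axis, is how the storage codes of [9] and [10] are built. Induced matchings were used to avoid interference in [11], and we use the constructions of such matchings in [12]–[15]. What we add is the use of these ideas on correlation matrices, a telescoping identity that yields the sharp constant two, and the lower bounds.

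Our contributions are the following.

- We prove that multi-coset samplers and generic dense samplers obey the square-root law. The design of [1] is therefore asymptotically optimal among multi-coset samplers of all periods.
- We determine the smallest rate over all linear samplers, which is $\min\{1,2\Delta\}$.
- We show that the inverse-square dependence of the variance on the rate, which holds in [1] down to $\sqrt\Delta$, continues down to $(2+\epsilon)\Delta$.
- We determine the minimum number of outputs for a fixed period, asymptotically in two regimes and up to a subpolynomial factor in general.

Section II introduces the model and Section III gives the lower bounds. Section IV constructs the sampler and Section V analyzes its variance. Short periods are treated in Section VI, followed by examples in Section VII and conclusions in Section VIII.

*Notation:* Vectors and matrices are in boldface, and their entries are indexed from zero. We write $j=\sqrt{-1}$, ${\bf e}_i$ for a standard basis vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A matrix is *$B$-banded* if its $(i,i')$ entry vanishes whenever $|i-i'|\geq B$.

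## II. System Model

### A. Model Description and Problem Statement

Let $X_t(\vartheta)$ be the Fourier transform of a record of $\tilde N=LN$ Nyquist-rate samples, evaluated at the multiples $\vartheta\in[0,1)$ of $1/\tilde N$. The index $t=1,\dots,\tau$ denotes time in P1 and the sensor in P2. Fix $\Delta\in(0,1]$. We adopt the model of [1, Remark 2].

*Assumption 1: The spectra have zero mean, their second-order statistics do not depend on $t$, and $E[X_t(\vartheta)X_t^*(\vartheta')]=0$ whenever $|\vartheta-\vartheta'|\geq\Delta$.*

Divide the band into $N$ uniform bins, where $N$ may now exceed $1/\Delta$. For $\vartheta\in[0,1/N)$, collect the values $\tilde N^{-1/2}X_t(\vartheta+i/N)$, $i=0,\dots,N-1$, into a vector ${\bf x}_t$. We suppress $\vartheta$, since every $\vartheta$ is processed in the same way. The matrix ${\bf R}=E[{\bf x}_t{\bf x}_t^H]$ is $B$-banded with
$$B=\lceil N\Delta\rceil ,$$
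and every $B$-banded positive semidefinite matrix can occur. Its diagonal entry $p_i$ is the expected periodogram at $\vartheta+i/N$.

A *sampler* is a complex $M\times N$ matrix ${\bf A}$. It has compression rate $M/N$ and produces
$${\bf y}_t={\bf A}{\bf x}_t,\qquad {\bf R}_y=E[{\bf y}_t{\bf y}_t^H]={\bf A}{\bf R}{\bf A}^H. \tag{1}$$
For a *multi-coset sampler*, ${\bf A}$ consists of $M$ rows of the $N\times N$ inverse discrete Fourier transform (IDFT) matrix. A general ${\bf A}$ describes an analog combining network in P1, or an ideal modulated wideband converter [7] in P2.

*Remark 1: The case $L=1$ contains every linear map of the record. The lower bounds below on the rate therefore also cover non-periodic samplers, and methods that correlate outputs at different $\vartheta$.*

*Definition 1: A sampler is periodogram preserving if ${\bf R}_y$ determines the diagonal of ${\bf R}$ among all $B$-banded positive semidefinite matrices. For $1\leq B\leq N$, let $M^\star(N,B)$ be the smallest number of rows of such a sampler.*

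*Problem Statement: Determine $M^\star(N,B)$ and the limiting rate*
$$\rho^\star(\Delta)=\inf_N\frac{M^\star(N,\lceil N\Delta\rceil)}{N},$$
*and find samplers that approach this rate with a small variance.*

### B. Identifiability

We use the following standard reformulation.

*Lemma 1: The following statements are equivalent.*

*(a) ${\bf A}$ is periodogram preserving.*

*(b) Every complex $B$-banded ${\bf D}$ with ${\bf A}{\bf D}{\bf A}^H={\bf 0}$ has a zero diagonal.*

*(c) For each $i$, there is a Hermitian ${\bf W}_i$ such that*
$$[{\bf A}^H{\bf W}_i{\bf A}]_{n,n'}=\delta[n-i]\,\delta[n'-i]\quad\text{whenever }|n-n'|<B. \tag{2}$$

*Proof:* Assume (a). By separating Hermitian and skew-Hermitian parts, we may take ${\bf D}$ in (b) to be Hermitian. For large $\alpha$, the matrices $\alpha{\bf I}$ and $\alpha{\bf I}+{\bf D}$ are admissible and give the same ${\bf R}_y$, which proves (b). Under (b), the functional ${\bf D}\mapsto[{\bf D}]_{i,i}$ on Hermitian $B$-banded matrices factors through ${\bf A}{\bf D}{\bf A}^H$. It thus equals $\mathrm{tr}({\bf W}_i{\bf A}{\bf D}{\bf A}^H)$ for some Hermitian ${\bf W}_i$, which is (2). Finally, (2) gives $p_i=\mathrm{tr}({\bf W}_i{\bf R}_y)$. $\square$

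## III. Limits on the Compression Rate

### A. Multi-coset and Random Samplers

For the usual samplers, giving up the off-diagonal entries of ${\bf R}$ saves little. This is made precise in the next theorem, which is proved in Appendix A.

*Theorem 1: (a) A periodogram preserving multi-coset sampler satisfies*
$$M^2\geq NB-\tfrac12B(B-1),\qquad\text{and hence}\qquad \frac MN\geq\sqrt{\Delta-\tfrac12\Delta^2}. \tag{3}$$

*(b) If $M^2<\lfloor N/B\rfloor B^2$, the periodogram preserving samplers form a set of Lebesgue measure zero in $\mathbb C^{M\times N}$.*

For every prime $r$, a Singer difference set [16] is a circular sparse ruler with $M=r+1$ and $N=r^2+r+1$. Choosing the largest such $N\leq1/\Delta$, the method of [1] has rate $(1+o(1))\sqrt\Delta$ as $\Delta\to0$. By (3), no longer period improves on this asymptotically. By part (b), a random dense sampler cannot beat the square root either.

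### B. General Linear Samplers

The bounds that hold for all samplers are much smaller. Their proof is given in Appendix B.

*Theorem 2: A periodogram preserving sampler satisfies $M\geq\sqrt N$ and $M\geq\min\{N,2B\}$. If $N\geq2B$, it also satisfies*
$$N\leq M^2-2(B-1)(M-1). \tag{4}$$

The bound $2B$ only expresses that two adjacent blocks of $B$ bins must be distinguishable. We next show that all further blocks come at no asymptotic cost.

## IV. Compression and Reconstruction

### A. Reduction to Uncorrelated Blocks

We first design samplers for a block-diagonal ${\bf R}$.

*Definition 2: A $(K,b)$ block sampler is an $M_0\times Kb$ matrix ${\bf A}_0$ with the following property. If ${\bf R}$ is positive semidefinite and block diagonal with $K$ blocks of size $b\times b$, its diagonal is a fixed linear function of ${\bf A}_0{\bf R}{\bf A}_0^H$.*

Assumption 1 does not provide block boundaries, but interleaving creates them.

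*Lemma 2: Suppose that a $(K,b)$ block sampler with $M_0$ rows exists, and let $G=\lceil(B-1)/b\rceil+1$. If $N\leq GKb$, and in particular if $N\leq KB$, then*
$$M^\star(N,B)\leq GM_0\leq\frac{M_0}{b}B+2M_0. \tag{5}$$

*Proof:* Note that $Gb\geq B$. Pad ${\bf x}_t$ with zeros to length $GKb$ and cut it into $GK$ consecutive blocks of length $b$. Take $G$ copies of the block sampler and send block $r$ to copy $r\bmod G$. Bins in different blocks of one copy are at least $(G-1)b+1\geq B$ apart, so they are uncorrelated. $\square$

Our aim is thus to bring $M_0/b$ close to two, however large $K$ is.

### B. Compression

The outputs of our sampler are indexed by the points of the following structure.

*Definition 3: Let $q\geq2$. A $(K,q)$ line system is a finite set $\Omega$ together with, for each $k=1,\dots,K$, a family of $\ell$ disjoint ordered $q$-tuples of distinct points, called $k$-lines. The point $\xi_c$ of a $k$-line $(\xi_0,\dots,\xi_{q-1})$ has $k$-color $c$, and a point on no $k$-line has no $k$-color. We require that, for $k'\neq k$, at most one $k'$-color occurs on each $k$-line.*

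The basic example is the *grid* $\Omega=\{0,\dots,q-1\}^K$. Its $k$-lines are the $\ell=q^{K-1}$ lines parallel to the $k$-th axis, and the $k$-color of a point is its $k$-th coordinate.

Given a line system, let each block have $b=(q-1)\ell$ bins. Dropping the index $t$, label the bins of block $k$ as $x_{k,\lambda,s}$, where $\lambda$ is a $k$-line and $s=0,\dots,q-2$. With $\omega=e^{j2\pi/q}$, define a function $u_k$ on $\Omega$ by
$$u_k[\xi_c]=\frac1{\sqrt q}\sum_{s=0}^{q-2}x_{k,\lambda,s}\,\omega^{cs}\qquad\text{for each $k$-line }\lambda=(\xi_0,\dots,\xi_{q-1}),$$
and by $u_k[\xi]=0$ if $\xi$ has no $k$-color. In other words, $q-1$ bins and one zero are spread along each line by an IDFT. The *phase sampler* has the $M_0=2|\Omega|$ outputs
$$y_0[\xi]=\sum_{k=1}^Ku_k[\xi],\qquad y_1[\xi]=\sum_{k=1}^K\omega^{c_k(\xi)}u_k[\xi],\qquad\xi\in\Omega, \tag{6}$$
where $c_k(\xi)$ is the $k$-color of $\xi$, or zero if it has none.

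### C. Reconstruction

Fix a block $k$ and a $k$-line $\lambda=(\xi_0,\dots,\xi_{q-1})$. Write $x_s=x_{k,\lambda,s}$ and $x_{-1}=0$. Transform both branches along this line:
$$z_\mu[s]=\frac1{\sqrt q}\sum_{c=0}^{q-1}\omega^{-cs}y_\mu[\xi_c],\qquad\mu=0,1,\quad s=0,\dots,q-2.$$
Let $w_{k'}[s]$ be the same transform of $u_{k'}$.

The phase factor in (6) shifts the bins of block $k$ by one position, and the padded zero moves to the front. For $k'\neq k$, the function $u_{k'}$ vanishes at points without a $k'$-color. By Definition 3, all other points of $\lambda$ share one $k'$-color $c_{k'}$. Block $k'$ is therefore only multiplied by a constant, and
$$z_0[s]=x_s+\sum_{k'\neq k}w_{k'}[s],\qquad z_1[s]=x_{s-1}+\sum_{k'\neq k}\omega^{c_{k'}}w_{k'}[s]. \tag{7}$$

Different blocks are uncorrelated. The interference thus has the same power $\sum_{k'\neq k}E|w_{k'}[s]|^2$ in both branches, whatever the correlations inside the blocks are. Subtraction gives
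$$E|z_0[s]|^2-E|z_1[s]|^2=E|x_s|^2-E|x_{s-1}|^2 .$$
Since $x_{-1}=0$, these differences telescope to
$$E|x_s|^2=\sum_{r=0}^{s}\left(E|z_0[r]|^2-E|z_1[r]|^2\right). \tag{8}$$

We have proved the following.

*Proposition 1: The phase sampler of a $(K,q)$ line system is a $(K,(q-1)\ell)$ block sampler with $2|\Omega|$ rows.*

We can now state the main result.

*Theorem 3: For every $q\geq2$ and $K=\lceil N/B\rceil$,*
$$M^\star(N,B)\leq\frac{2q}{q-1}B+4q^K. \tag{9}$$
*Consequently,*
$$\rho^\star(\Delta)=\min\{1,2\Delta\}.$$
*If $\Delta\leq1/6$, no sampler attains this infimum.*

*Proof:* For the grid, $M_0=2q^K$ and $b=(q-1)q^{K-1}$, so (9) follows from Proposition 1 and Lemma 2. If $B=\lceil N\Delta\rceil$, then $K\leq\lceil1/\Delta\rceil$. Dividing (9) by $N$, and letting first $N$ and then $q$ tend to infinity, gives $\rho^\star\leq2\Delta$. The identity sampler gives $\rho^\star\leq1$, and Theorem 2 gives the matching lower bound.

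Now let $\Delta\leq1/6$ and suppose that $M=2\Delta N$. Then $M<N$, so Theorem 2 forces $M=2B$ and $N=B/\Delta\geq6B$. However, (4) with $M=2B$ reads $N\leq6B-2$. $\square$

*Remark 2: Suppose that the distance in Assumption 1 is measured around the circle, and that $\Delta<1$. The lower bounds still hold, because the class of signals grows. For the upper bound, take $K=\lceil1/\Delta\rceil-1$ and $N=GKb$. As $K\Delta<1$, the interleaving separates the blocks of each copy cyclically once $G$ is large. The limiting rate is then at most $2/K\leq2\Delta/(1-\Delta)$.*

## V. Performance Analysis

### A. Bias and Variance

In practice, the expectations in (8) are replaced by averages over $t$. More generally, any ${\bf W}_i$ satisfying (2) defines the estimate
$$\hat p_i=\frac1\tau\sum_{t=1}^\tau{\bf y}_t^H{\bf W}_i{\bf y}_t .$$
Condition (2) says precisely that $\hat p_i$ is unbiased for every admissible ${\bf R}$.

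For the variance, let the ${\bf x}_t$ be independent circular Gaussian vectors and put ${\bf Q}_i={\bf A}^H{\bf W}_i{\bf A}$. Then
$$\mathrm{Var}[\hat p_i]=\frac1\tau\,\mathrm{tr}({\bf Q}_i{\bf R}{\bf Q}_i{\bf R})\leq\frac{\|{\bf R}\|^2}{\tau}\,\nu_i,\qquad\nu_i=\|{\bf Q}_i\|_F^2,$$
with equality for white noise. We call $\nu_i$ the *normalized variance*. For a Singer ruler, [1, Theorem 3] gives $\nu_i=N-1+1/M$, which is asymptotic to $(N/M)^2$.

### B. A Sampler with Smaller Variance

A line system also gives a second sampler, which trades some rate for variance. Each block now has one bin $x_{k,\lambda}$ per $k$-line, so $b=\ell$. The *repetition sampler* has $M_0=q|\Omega|$ outputs $y_c[\xi]$, with $c=0,\dots,q-1$ and $\xi\in\Omega$. The bin $x_{k,\lambda}$ with $\lambda=(\xi_0,\dots,\xi_{q-1})$ is added to the $q$ outputs $y_c[\xi_c]$.

Write these outputs as $y_c[\xi_c]=x_{k,\lambda}+w_c$. A block $k'\neq k$ contributes one bin to $w_c$ if $\xi_c$ has $k'$-color $c$, and nothing otherwise. By Definition 3, this happens for at most one $c$. Hence $x_{k,\lambda},w_0,\dots,w_{q-1}$ are mutually uncorrelated, and
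$$\frac1{q(q-1)}\sum_{c\neq c'}y_c[\xi_c]\,y_{c'}^*[\xi_{c'}] \tag{10}$$
has mean $p=E|x_{k,\lambda}|^2$. This is therefore a $(K,\ell)$ block sampler.

Expression (10) expands as
$$|x_{k,\lambda}|^2+\frac2q\sum_c\mathrm{Re}(x_{k,\lambda}w_c^*)+\frac1{q(q-1)}\sum_{c\neq c'}w_cw_{c'}^* .$$
For circular Gaussian signals, the three terms are uncorrelated. With $\sigma_c^2=E|w_c|^2$, the variance of (10) is thus
$$p^2+\frac{2p}{q^2}\sum_c\sigma_c^2+\frac{\sum_{c\neq c'}\sigma_c^2\sigma_{c'}^2}{q^2(q-1)^2}\;\leq\;\frac q{q-1}\Big(p+\frac1{q^2}\sum_c\sigma_c^2\Big)^2, \tag{11}$$
where we used $\sum_{c\neq c'}\sigma_c^2\sigma_{c'}^2\leq(1-1/q)(\sum_c\sigma_c^2)^2$. Observe that this variance depends only on the powers $p_i$, and not on the unknown correlations.

### C. Dependence of the Variance on the Rate

The next theorem is proved in Appendix C.

*Theorem 4: (a) For every sampler and all ${\bf W}_i$ satisfying (2),*
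$$\frac1N\sum_{i=0}^{N-1}\nu_i\geq\Big(\frac NM\Big)^2 .$$

*(b) Let $0<\epsilon\leq1$ and $(2+\epsilon)\Delta\leq\rho\leq1$. For all large $N$, there is a periodogram preserving sampler with $M\leq\rho N$ and*
$$\max_i\nu_i\leq\frac{96}{\epsilon\rho^2}.$$

*(c) Let $q\geq2$ and $q^2\Delta<\rho\leq1$. For all large $N$, there is a periodogram preserving sampler with $M\leq\rho N$ and*
$$\max_i\nu_i\leq\frac q{q-1}\Big(1+\frac1\rho\Big)^2 .$$

By (a) and (c), the best normalized variance at rate $\rho$ is $(1+o(1))\rho^{-2}$ when $\rho\to0$ and $\rho/\Delta\to\infty$. The law attained by Singer rulers at $\rho\approx\sqrt\Delta$ thus extends, with the same constant, to rates at which no multi-coset sampler works. Part (b) shows that its order persists down to any fixed multiple of $\Delta$ above the limit of Theorem 3.

## VI. Short Periods

The grid needs a period that is exponential in $1/\Delta$. This section shows that much shorter periods suffice, using smaller line systems and graphs. Recall that a matching in a graph is *induced* if no other edge of the graph joins two of its vertices.

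*Proposition 2: Suppose that the edges of a graph on $m$ vertices are partitioned into $T$ induced matchings of $b$ edges each. Then there is a $(2T,b)$ block sampler with $m$ rows.*

*Proof:* Assign two blocks to each matching, with one bin per edge, and orient the edges arbitrarily. For the edge $(u,v)$, use the column ${\bf e}_u+{\bf e}_v$ in the first block and ${\bf e}_u+j{\bf e}_v$ in the second. Let $p$ and $p'$ be the powers of these two bins. A block contributes to $[{\bf R}_y]_{v,u}$ only if its matching covers both $u$ and $v$. Being induced, that matching then contains the edge $(u,v)$. Hence $[{\bf R}_y]_{v,u}=p+jp'$. $\square$

Such graphs satisfy $m/b\geq4T/(T+1)$ by [17, Theorem 1.2], so they cannot replace the cancellation in (8) when $T$ is large. They do, however, allow small $N$. The proof of the following theorem is in Appendix D.

*Theorem 5: (a) If $N\to\infty$ with $N\geq2B$ and $\ln(N/B)=o(\ln N/\ln\ln N)$, then*
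$$M^\star(N,B)=(2+o(1))B .$$

*(b) If $N\to\infty$ with $B\leq N^{1/2-\eta}$ for a fixed $\eta\in(0,1/2)$, then*
$$M^\star(N,B)=(1+o(1))\sqrt N .$$

*(c) There is an absolute constant $c_0$ such that, for all $1\leq B\leq N$,*
$$\max\{\sqrt N,B\}\leq M^\star(N,B)\leq15\,(\sqrt N+B)\,e^{c_0\sqrt{\ln B}} .$$

Part (b) says that correlation over as many as $N^{1/2-\eta}$ bins costs asymptotically nothing, since $\sqrt N$ outputs are already needed for uncorrelated bins. Part (c) shows that the period $N=\lceil\Delta^{-2}\rceil$ already gives the rate $\Delta^{1-o(1)}$.

## VII. Numerical Study

All values in this section follow from closed-form expressions. As a first example, let $\Delta=1/993$. The design of [1] with a Singer ruler has $N=993$ and $M=32$, so its rate is $0.0322$. No multi-coset sampler goes below $0.0317$, by (3). The limit of Theorem 3 is $2/993\approx0.0020$, which is sixteen times smaller than the rate of the ruler.

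For finite examples, consider the Kneser graph on the $r$-subsets of an $n$-set, in which disjoint subsets are adjacent. The edges with a given union form an induced matching (see [17] for $n=2r+1$). Proposition 2 then applies with $m=\binom nr$, $T=\binom n{2r}$, and $b=\frac12\binom{2r}r$. Lemma 2 with $G=2$ gives a sampler for $N=4Tb$ and $B=b+1$ with $M=2m$. Table I compares it with the two lower bounds.

**Table I. Numbers of outputs for the Kneser samplers.**

| $(n,r)$ | $N$ | $B$ | Any sampler, by (4) | Kneser sampler | Any multi-coset sampler, by (3) |
|---|---|---|---|---|---|
| $(8,2)$ | 840 | 4 | $\geq33$ | 56 | $\geq58$ |
| $(9,3)$ | 3360 | 11 | $\geq69$ | 168 | $\geq193$ |
| $(12,4)$ | 69300 | 36 | $\geq301$ | 990 | $\geq1580$ |
| $(14,5)$ | 504504 | 127 | $\geq848$ | 4004 | $\geq8004$ |

The multi-coset bound is already beaten at $N=840$, although the gains at these sizes are modest. Note also that our samplers combine samples, so they save converters or radio-frequency chains but not antennas.

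## VIII. Conclusion and Future Work

We determined the compression limit for the periodogram of a signal whose spectrum is uncorrelated at distances $\Delta$ and beyond. The square-root rate of uniform binning is essentially optimal for multi-coset and random samplers, while the limit for general linear samplers is $\min\{1,2\Delta\}$. At every fixed multiple of $\Delta$ above this limit, the variance can be made optimal up to a constant factor.

Two questions remain open. We do not know whether the factor $1/\epsilon$ in Theorem 4(b) is necessary. We also do not know whether the subpolynomial factor in Theorem 5(c) can be replaced by a constant, for instance when $B\approx\sqrt N$.

## Appendix A: Proof of Theorem 1

(a) Up to a scale factor, $[{\bf A}]_{m,i}=\zeta_m^i$ for roots of unity $\zeta_m$. The complex matrices supported on $0\leq i-i'<B$ form a space of dimension $NB-B(B-1)/2$. If this exceeds $M^2$, the space contains some ${\bf D}\neq{\bf 0}$ with ${\bf A}{\bf D}{\bf A}^H={\bf 0}$.

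Let $d$ be the smallest value of $i-i'$ over the nonzero entries of ${\bf D}$. Move every nonzero entry from $(i,i')$ to $(i,i'+d)$. This is possible because $i'+d\leq i\leq N-1$. The resulting matrix ${\bf D}'$ is $B$-banded and has a nonzero diagonal entry. Moreover,
$$[{\bf A}{\bf D}'{\bf A}^H]_{m,m'}=\zeta_{m'}^{-d}\,[{\bf A}{\bf D}{\bf A}^H]_{m,m'}=0,$$
which contradicts Lemma 1. The bound on the rate follows since $\beta-\beta^2/2$ increases on $[0,1]$ and $\beta=B/N\geq\Delta$.

(b) The set $\mathcal P$ of periodogram preserving samplers is semialgebraic and hence measurable. Partition the bins into $\lfloor N/B\rfloor$ consecutive blocks of size $B$ and one remainder block. The Hermitian block-diagonal matrices are $B$-banded and form a real space of dimension greater than $M^2$. For every ${\bf A}$, one of them therefore satisfies ${\bf D}\neq{\bf 0}$ and ${\bf A}{\bf D}{\bf A}^H={\bf 0}$.

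For an invertible block-diagonal ${\bf T}$, the sampler ${\bf A}{\bf T}^{-1}$ maps the $B$-banded matrix ${\bf T}{\bf D}{\bf T}^H$ to zero. The diagonal of this matrix is a nonzero polynomial function of the real and imaginary parts of ${\bf T}$, so it is nonzero for almost every ${\bf T}$. By Lemma 1, each ${\bf A}$ thus lies outside $\mathcal P{\bf T}$ for almost every ${\bf T}$. Fubini's theorem shows that $\mathcal P{\bf T}$ has measure zero for almost every ${\bf T}$, and so $\mathcal P$ has measure zero. $\square$

## Appendix B: Proof of Theorem 2

By (2), the $N$ matrices ${\bf W}_i$ are linearly independent, so $M^2\geq N$.

Next, any $\min\{N,2B\}$ consecutive columns ${\bf a}_n$ of ${\bf A}$ are linearly independent. Otherwise, ${\bf A}{\bf v}_1={\bf A}{\bf v}_2$ for two vectors that are not both zero and are supported on disjoint runs of at most $B$ bins. The matrices ${\bf v}_1{\bf v}_1^H$ and ${\bf v}_2{\bf v}_2^H$ are then admissible, give the same ${\bf R}_y$, and have different diagonals. This proves $M\geq\min\{N,2B\}$.

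Now let $N\geq2B$ and $\mathcal I=\{B-1,\dots,N-B\}$. Let $\mathcal U$ be the span of $\{{\bf a}_n\}_{n\in\mathcal I}$, and choose a basis of $\mathcal U$ among these columns. It has at most $M$ elements.

For a basis element ${\bf a}_n$, condition (2) makes ${\bf W}_i{\bf a}_n$ orthogonal to the $2B-2$ independent columns ${\bf a}_{n'}$ with $0<|n-n'|<B$. Hence ${\bf W}_i{\bf a}_n$ lies in a subspace of dimension $M-2B+2$ that does not depend on $i$. The restrictions of all ${\bf W}_i$ to $\mathcal U$ thus lie in a complex space of dimension at most $M(M-2B+2)$.

For $i\in\mathcal I$, these restrictions are linearly independent, because ${\bf a}_n^H{\bf W}_i{\bf a}_n=\delta[n-i]$ for $n\in\mathcal I$. Therefore $N-2B+2\leq M(M-2B+2)$, which is (4). $\square$

## Appendix C: Proof of Theorem 4

(a) Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of ${\bf A}^H$. Since ${\bf Q}_i=\boldsymbol\Pi{\bf Q}_i\boldsymbol\Pi$, condition (2) gives
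$$1=(\boldsymbol\Pi{\bf e}_i)^H{\bf Q}_i(\boldsymbol\Pi{\bf e}_i)\leq\|{\bf Q}_i\|_F\,[\boldsymbol\Pi]_{i,i}.$$
Thus $\nu_i\geq[\boldsymbol\Pi]_{i,i}^{-2}$. The claim follows from $\mathrm{tr}\,\boldsymbol\Pi\leq M$ and convexity.

For (b) and (c), we use the grid. The ratio $\kappa=M_0/b$ equals $2q/(q-1)$ for the phase sampler and $q^2$ for the repetition sampler. Suppose that $\rho>\kappa\Delta$, and set
$$K=\lfloor\kappa/\rho\rfloor+1,\qquad\Delta'=\max\{\Delta,1/K\},\qquad B'=\lceil N\Delta'\rceil .$$
Then $\kappa\Delta'<\rho$, $B'\geq B$, and $N\leq KB'$. Lemma 2 with $B'$ in place of $B$ gives a periodogram preserving sampler with $M\leq\kappa B'+2M_0$. This is at most $\rho N$ for large $N$.

Zero padding replaces ${\bf Q}_i$ by a principal submatrix and cannot increase $\nu_i$. It therefore suffices to bound the variance of one block sampler for ${\bf R}={\bf I}$ and $\tau=1$.

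(b) Take $q=\lfloor2/\epsilon\rfloor+2$. Then $\kappa<2+\epsilon$, $q-1\leq3/\epsilon$, and $K\leq4/\rho$. By (8), the estimate is $\|{\bf z}_0\|^2-\|{\bf z}_1\|^2$, where ${\bf z}_\mu=[z_\mu[0],\dots,z_\mu[s]]^T$.

The map from block $k'$ to $u_{k'}$ is an isometry. The remaining steps are phase multiplications, restrictions, and a unitary transform. Each ${\bf z}_\mu$ is thus a sum of $K$ independent vectors whose covariance matrices have norm at most one. Its covariance matrix $\boldsymbol\Gamma_\mu$ then has norm at most $K$, and
$$\mathrm{Var}\big[\|{\bf z}_\mu\|^2\big]=\mathrm{tr}(\boldsymbol\Gamma_\mu^2)\leq(q-1)K^2 .$$
The covariance of the two squared norms is $\|E[{\bf z}_0{\bf z}_1^H]\|_F^2\geq0$. Hence $\nu_i\leq2(q-1)K^2\leq96/(\epsilon\rho^2)$.

(c) In (11), we have $p=1$ and $\sum_c\sigma_c^2\leq K-1\leq q^2/\rho$, which gives the claim. $\square$

## Appendix D: Proof of Theorem 5

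All lower bounds follow from Theorem 2.

(a) We build a small line system by adapting to $q$ colors the nearly orthogonal directions of Fischer et al. [14]. A related extension of their construction appears in [18]. Fix $q$, and let
$$K=\lceil N/B\rceil\geq2,\qquad d=\lceil4q^2\ln K\rceil,\qquad n=q^2d .$$
Draw ${\bf v}_1,\dots,{\bf v}_K$ independently and uniformly from $\{\pm1\}^n$. By Hoeffding's inequality, a given pair has $|{\bf v}_k^T{\bf v}_{k'}|>d$ with probability at most $2e^{-d^2/(2n)}\leq2K^{-2}$. We can therefore fix vectors with $|{\bf v}_k^T{\bf v}_{k'}|\leq d$ for all $k\neq k'$.

Let $\Omega=\mathbb Z_{qn}^n$ and $\phi_k(\xi)={\bf v}_k^T\xi\bmod qn$. Define the $k$-lines as
$$(\xi,\ \xi+{\bf v}_k,\ \dots,\ \xi+(q-1){\bf v}_k),\qquad0\leq\phi_k(\xi)<n-qd .$$
Adding ${\bf v}_k$ increases $\phi_k$ by $n$. The points of $k$-color $c$ are thus exactly those with $cn\leq\phi_k<(c+1)n-qd$. A point determines its color, and hence its line, so the $k$-lines are disjoint.

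The values of $\phi_{k'}$ for different $k'$-colors are more than $qd$ apart in $\mathbb Z_{qn}$. Along a $k$-line with $k\neq k'$, the value of $\phi_{k'}$ changes by at most $(q-1)d$. Hence Definition 3 is satisfied.

Since $\phi_k$ is a surjective homomorphism, $\ell=|\Omega|(n-qd)/(qn)=|\Omega|(q-1)/q^2$. Proposition 1 and Lemma 2 now give
$$M^\star(N,B)\leq\frac{2q^2}{(q-1)^2}B+4|\Omega| .$$
For fixed $q$, we have $\ln|\Omega|=n\ln(qn)=O(\ln K\,\ln\ln N)=o(\ln N)$. As $B=N^{1-o(1)}$, it follows that $|\Omega|=o(B)$. Letting $q\to\infty$ proves (a).

(b) We use the following result of Alon, Moitra, and Sudakov [15, Theorem 2.6]. For each $\eta>0$, there is an integer $C$ such that, for all large even $n$, some graph on $m_0=C^n$ vertices has $(1-o(1))m_0^2/2$ edges, partitioned into at most $m_0^{1+\eta}$ induced matchings.

For a large $m$, choose such an $m_0\in[m,C^2m]$ and keep the $m$ vertices that span the most edges. By averaging, $(1-o(1))m^2/2$ edges remain, and they lie in $O(m^{1+\eta})$ induced matchings. Cut each matching into pieces of $b$ edges and delete what is left over. The pieces remain induced, and only $O(bm^{1+\eta})$ edges are lost. By Proposition 2, whenever $b=o(m^{1-\eta})$, there is a $(K,b)$ block sampler with $m$ rows and
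$$Kb=(1-o(1))m^2. \tag{12}$$

Fix $\gamma\in(0,1)$ and let $b=\lceil B/\gamma^2\rceil$. Split the bins into alternating long runs of length $b$ and short runs of length $B$, padding the last run with zeros. Different runs of the same type are uncorrelated, and there are at most $N/b+1$ runs of each type. The long runs thus hold at most $N+b$ bins, and the short runs at most $\gamma^2N+B$.

For large $N$, (12) provides a block sampler for the long runs with $\lceil(1+\gamma)\sqrt N\rceil$ rows, and one for the short runs with $\lceil2\gamma\sqrt N\rceil$ rows. It applies because both block lengths are $O(N^{1/2-\eta})$, while $m^{1-\eta}$ has order $N^{1/2-\eta/2}$. Hence $M^\star\leq(1+3\gamma)\sqrt N+2$, and $\gamma$ is arbitrary.

(c) By Behrend's theorem [12], there are an integer $J\leq Be^{c_0\sqrt{\ln B}}$ and a set $\mathcal S\subseteq\{1,\dots,J\}$ of size $B$ without a nontrivial three-term arithmetic progression. We use a product version of the graph of Ruzsa and Szemerédi [13].

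Let $K=\lceil N/B\rceil\leq2N/B$ and $h=\lceil\sqrt{K/J}\rceil$. The left vertices are $\{1,\dots,h\}\times\{1,\dots,2J\}$ and the right vertices are $\{1,\dots,h\}\times\{1,\dots,3J\}$. For $1\leq\alpha,\beta\leq h$ and $1\leq k\leq J$, include the matching that joins the left vertex $(\alpha,k+a)$ to the right vertex $(\beta,k+2a)$ for every $a\in\mathcal S$.

An edge determines $\alpha$, $\beta$, $a$, and $k$, so these matchings are edge-disjoint. If $(\alpha,k+a)$ and $(\beta,k+2a')$ are adjacent, with $a,a'\in\mathcal S$, then $2a'-a\in\mathcal S$. The choice of $\mathcal S$ forces $a=a'$, so the matchings are induced.

There are $h^2J\geq K$ matchings of size $B$ on $5hJ$ vertices. Proposition 2 and Lemma 2, with $b=B$ and $G\leq2$, give
$$M^\star(N,B)\leq10hJ\leq10J+10\sqrt{2NJ/B}\leq15\,(B+\sqrt N)\,\frac JB ,$$
where the last step uses $J\geq B$. $\square$

## References

[1] D. D. Ariananda, D. Romero, and G. Leus, "Compressive periodogram reconstruction using uniform binning," arXiv:1407.4017, 2014.

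[2] D. D. Ariananda and G. Leus, "Compressive wideband power spectrum estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 9, 2012.

[3] D. Romero, R. López-Valcarce, and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015.

[4] D. Cohen and Y. C. Eldar, "Sub-Nyquist sampling for power spectrum sensing in cognitive radios: A unified approach," *IEEE Trans. Signal Process.*, vol. 62, no. 15, 2014.

[5] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[6] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009.

[7] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

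[8] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[9] I. Tamo, Z. Wang, and J. Bruck, "Zigzag codes: MDS array codes with optimal rebuilding," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[10] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

[11] Y. Birk, N. Linial, and R. Meshulam, "On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels," *IEEE Trans. Inf. Theory*, vol. 39, no. 1, 1993.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. J. Bolyai, vol. 18, 1978.

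[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. ACM STOC*, 2002.

[15] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253, 2011.

[16] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[17] J. Fox, H. Huang, and B. Sudakov, "On graphs decomposable into induced matchings of linear sizes," arXiv:1512.07852, 2015.

[18] S. Assadi, M. Jiang, and M. Xiang, "Semi-streaming matching in a single pass I: A new framework for lower bounds via blueprints," arXiv:2607.14644, 2026.
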